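\documentclass[12pt, letterpaper]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A square root law for receding horizon control of contracting or controllable affine hybrid systems without terminal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, the closed loop performance of hybrid model predictive control (MPC) is studied when the jumps have positive costs and their instants are optimized over continuous time, as in the indirect approach. The best operation of such a plant is often a switching cycle, and in discrete time MPC without terminal conditions is known to miss an optimal cycle for arbitrarily long horizons. It is shown that this loss of performance disappears for two classes of systems with a strongly connected mode graph and no path constraints on the state. The first consists of smooth contracting systems on a compact invariant set with freely controlled jumps. The second consists of affine systems with controllable modes, unconstrained inputs, positive definite quadratic running costs, and arbitrary enabling guards and resets. In both, MPC with horizon $T_h$ exceeds the optimal average cost by $O(T_h^{-1/2})$, with no assumption of dissipativity or periodicity. Examples with a growing number of modes show that no better rate holds uniformly over the first class. In that class, the optimal regime is also practically asymptotically stable under strict dissipativity. For the direct approach with sampling period $T_c$, the bound in the first class becomes $O(T_c+T_h^{-1/2})$, and an example shows that the term $T_c$ persists for arbitrarily long horizons.
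\end{abstract}

\section{Introduction}
Many plants are operated by switching among a few modes, as is the case for refrigeration systems and power converters. Switching wears the equipment, so a cost is usually assigned to every jump. When no single mode holds the desired operating point, the plant has to switch forever. Its best operation is then a cycle or a more complicated motion, which is not known in advance, and a controller is judged by its average cost.

Model predictive control (MPC) of such systems can follow two approaches. The direct approach \cite{BM} places the jumps on a time grid and solves a mixed integer program. The indirect approach of Tavassoli \cite{Tav} keeps the jump instants as real unknowns, and combines the hybrid maximum principle with a branch and bound search which is finite when the jumps have positive costs. Two observations are reported in the case study of \cite{Tav}: control is lost if the horizon is too short, and the indirect controller switches more regularly than the direct one. The analysis of the closed loop is left open there. It is therefore natural to ask whether a long horizon is enough for good performance, how long it must be, and whether the two approaches differ in this respect.

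The existing theory does not answer these questions. The stability results for hybrid MPC in \cite{Laz,SA} rest on suitably designed terminal costs or constraints, and so do the average cost guarantees in \cite{AAR}. Without terminal conditions, Gr\"une \cite{Gru} proved near optimality when the optimal regime is an equilibrium, using dissipativity and turnpike properties. For periodic regimes the known answer is negative. M\"uller and Gr\"une \cite{MG} showed in discrete time that ordinary MPC can be suboptimal for arbitrarily long horizons: the best plan first waits in order to end the horizon at a favorable phase, and the closed loop then waits forever. The remedies change the controller, either by applying a whole period of the plan in open loop \cite{MG} or by discounting the cost \cite{SHMA}. Both are analyzed under dissipativity with respect to a periodic orbit.

In this work, it is shown that the indirect controller needs no such remedy for two classes of systems, called contracting and controllable affine (Assumptions~\ref{A:1} and~\ref{A:2}). Both require positive jump costs and a strongly connected mode graph, and both exclude forced jumps and path constraints on the state. Let the \emph{loss} be the average closed loop cost minus the least possible average cost. The results are as follows.
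\begin{itemize}
\item In both classes the loss is $O(T_h^{-1/2})$ for the horizon $T_h$, uniformly in the sampling period $T_c\le1$ (Theorem~\ref{TH:1}). Nothing is assumed about the optimal regime, and the terminal cost may be zero. For contracting systems the constant is independent of the dimension and of the number of modes, and among such bounds the order is sharp (Theorem~\ref{TH:6}).
\item For contracting systems the relative value function converges (Theorem~\ref{TH:2}). Under strict dissipativity the optimal regime is practically asymptotically stable (Theorem~\ref{TH:3}). If the regime is periodic, the dissipation is quadratic and the storage function is Lipschitz, the loss is $O(1/T_h)$ (Theorem~\ref{TH:4}).
\item For contracting systems the loss of the direct approach, measured against the best control on its own grid, is $O(T_c+T_h^{-1/2})$. Neither term can be reduced in order (Theorems~\ref{TH:5} to~\ref{TH:7}).
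\end{itemize}

The proofs spread a change $s$ of the horizon over a whole plan of duration $T$. The cost then changes linearly in $s$, up to an error of order $s^2/T$. The choice $s=\pm\sqrt T$ forces the slope to be within $O(T^{-1/2})$ of the optimal average cost, and this slope is the price of moving the horizon forward. Rescaling of time is a known tool in the large time analysis of Hamilton--Jacobi equations \cite{BS,DS}. Theorem~\ref{TH:2} is a counterpart of the convergence theorem of Fathi \cite{Fat}, which was extended to optimal switching in \cite{FGM} and fails for time periodic problems \cite{FM}. In the variational problems of \cite{Fat,DS,FGM} the velocity is free, so that a curve can be traversed at any speed. Here the plant may have no continuous input at all, and a change of timing changes the curve itself.

The problem is stated in Section~\ref{S:2}. The dependence of the optimal cost on the horizon is estimated in Section~\ref{S:3} and applied to the indirect MPC in Section~\ref{S:4}. The direct approach is treated in Section~\ref{S:5}. The lower bounds are given in the case study of Section~\ref{S:6}, which is followed by the conclusion.

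\textit{Notation}: The Euclidean norm and the induced operator norms are denoted by $|\cdot|$. For a function $a$ on $[0,T]$, we write $\|a\|_1=\int_0^T|a|$, and $\|a\|_*$ is the supremum of $\int_I|a|$ over the subintervals $I$ of length at most one. The letter $C$ denotes positive constants which may change from line to line and never depend on the horizon or on the sampling period.

\section{Hybrid MPC Problem}
\label{S:2}
The systems, the assumptions and the closed loop are defined in this section.

\subsection{Hybrid systems and their executions}

\begin{definition}
A hybrid system consists of
\begin{itemize}
\item a finite set $Q$ of modes and a finite set $\Theta$ of transitions, which are the vertices and the edges of a directed multigraph,
\item a state set $X\subseteq\mathbb{R}^{n_x}$, a nonempty input set $U\subseteq\mathbb{R}^{n_u}$, and vector fields $f_q(x,u)$ for $q\in Q$,
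\item guards $G_\theta\subseteq X$ and resets $R_\theta:G_\theta\to X$ for $\theta\in\Theta$,
\item nonnegative running costs $l_q(x,u)$, jump costs $h_\theta(x)$ and terminal costs $h^e_q(x)$.
\end{itemize}
A hybrid state is a pair $\xi=(q,x)\in Q\times X$.
\end{definition}

\begin{definition}
An execution $E$ of duration $T\ge0$ consists of finitely many jump instants $0\le t_1\le\dots\le t_n\le T$, a path $\theta_1,\dots,\theta_n$ in the mode graph, a square integrable input $u:[0,T]\to U$, and a trajectory in $X$. The trajectory satisfies $\dot x=f_q(x,u)$ in the current mode $q$ between the jumps, and $x_i^-\in G_{\theta_i}$, $x_i^+=R_{\theta_i}(x_i^-)$ at the $i$th jump. If $(q',x')$ is the final state, the costs of $E$ are
\[
J_m(E)=\int_0^T l_{q(t)}(x(t),u(t))\,dt+\sum_{i=1}^n h_{\theta_i}(x_i^-),\qquad
J(E)=J_m(E)+h^e_{q'}(x').
\]
\end{definition}

Simultaneous jumps are allowed, and a guard enables a jump without forcing it. Executions can be concatenated, and they can be cut into pieces at any point, also between simultaneous jumps. The cost $J_m$ is additive under these operations. The infimum of $J$ over the executions of duration $T$ from $\xi$ is denoted by $V_T(\xi)$.

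\subsection{Two classes of systems}

\begin{assumption}[$M$-contracting system]
\label{A:1}
The following hold for some $M\ge1$.
\begin{enumerate}
\item[(i)] $U$ is compact. $X$ is compact and convex, has diameter at most $M$, and is forward invariant under every flow for every input. All guards are equal to $X$.
\item[(ii)] The functions $f_q,l_q,R_\theta,h_\theta,h^e_q$ and their first two derivatives in $x$ are defined and continuous for $x$ near $X$ and $u\in U$, and they are bounded by $M$ for $x\in X$. Also, $h_\theta\ge1/M$.
\item[(iii)] Every mode can be reached from every other by at most $M$ transitions.
\item[(iv)] For every execution of duration $t$, the derivative of the final value of $x$ with respect to its initial value, with the input and the jumps held fixed, has norm at most $Me^{-t/M}$.
\end{enumerate}
\end{assumption}

An example is a switched affine system without resets, with a strongly connected mode graph, a common quadratic Lyapunov function, bounded or no continuous inputs, quadratic running and terminal costs, and constant positive jump costs. There $X$ is a large ellipsoid. Nonlinear contracting plants with one mode and no transitions are covered as well. Neither $U$ nor the costs need to be convex.

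\begin{assumption}[controllable affine system]
\label{A:2}
We have $X=\mathbb{R}^{n_x}$, $U=\mathbb{R}^{n_u}$ and
\begin{align*}
f_q(x,u)&=A_qx+B_qu+b_q,\\
l_q(x,u)&=(x-\bar x_q)^\top W^x_q(x-\bar x_q)+(u-\bar u_q)^\top W^u_q(u-\bar u_q)+W^c_q ,
\end{align*}
where every pair $(A_q,B_q)$ is controllable, $W^x_q$ and $W^u_q$ are positive definite, and $W^c_q\ge0$. The mode graph is strongly connected, the guards are nonempty, and $h_\theta\ge h_{\min}>0$.
\end{assumption}

In the second class nothing else is required of the guards, the resets, the jump costs and the terminal costs, and the modes may be unstable.

\subsection{The closed loop problem statement}
Let $0<T_c\le1$ and $T_h>T_c$. At step $k$ the \emph{indirect MPC} selects a plan $E_k$, which is an execution of duration $T_h$ from the current state $\xi_k$, such that
\begin{equation}
\label{E:plan}
J(E_k)\le V_{T_h}(\xi_k)+T_c/T_h .
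\end{equation}
Every exact minimizer qualifies, and the tolerance ensures that a plan exists. The plan is cut at time $T_c$ into a head $E_k'$ and a tail $E_k''$, and jumps at the instant $T_c$ are assigned to the tail. The head is applied to the plant, and its final state is $\xi_{k+1}$. The cost of the first $k$ steps and the average cost are
\[
J^{cl}_k=\sum_{j=0}^{k-1}J_m(E'_j),\qquad c^{cl}=\limsup_{k\to\infty}\frac{J^{cl}_k}{kT_c}.
\]

A \emph{grid execution} is one whose duration and jump instants are multiples of $T_c$, and whose input is constant on each cell $[jT_c,(j+1)T_c)$. The \emph{direct MPC} is defined as above, with $T_h$ a multiple of $T_c$ and with the plans and the infimum in (\ref{E:plan}) restricted to grid executions.

\begin{problem}
For each of the two controllers, bound the difference between $c^{cl}$ and the least possible average cost in terms of $T_h$ and $T_c$, and determine whether the closed loop approaches the optimal regime.
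\end{problem}

\section{Dependence of the Optimal Cost on the Horizon}
\label{S:3}
This section establishes two properties which are common to both classes.

\begin{proposition}
\label{P:1}
Under Assumption~\ref{A:1} or~\ref{A:2} there are constants $c^*,D\ge0$ and a set $\Xi$ of hybrid states such that
\begin{subequations}
\label{E:P1}
\begin{align}
J_m(E)&\ge c^*T-D &&\text{for every execution $E$ of duration $T$},\label{E:P1a}\\
V_T(\xi)&\le c^*T+D &&\text{for $\xi\in\Xi$ and $T\ge4$},\label{E:P1b}\\
l_q(x,u)&\ge c^*+1 &&\text{for $(q,x)\notin\Xi$ and $u\in U$}.\label{E:P1c}
\end{align}
\end{subequations}
Under Assumption~\ref{A:1}, we have $\Xi=Q\times X$ and $c^*\le M$, and $D$ depends only on $M$. Under Assumption~\ref{A:2}, $\Xi$ can be chosen to contain any given bounded set.
\end{proposition}

Thus $V_T(\xi)/T\to c^*$, and no control has an average cost below $c^*$. The \emph{excess} of a cost is that cost minus $c^*$ times the duration. In particular, the relative value function $W_T=V_T-c^*T$ is the excess of $V_T$. If $J(E)$ has excess at most $R$, then every piece $F$ of $E$ with duration $t$ satisfies
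\begin{equation}
\label{E:local}
J_m(F)\le c^*t+R+2D ,
\end{equation}
as is seen by applying (\ref{E:P1a}) before and after $F$. Since the jump costs are bounded below, the number of jumps of $E$ in any closed interval of length one is then bounded by an integer which does not depend on $E$.

\begin{proposition}
\label{P:2}
Under Assumption~\ref{A:1} or~\ref{A:2}, for every $R\ge0$ there is $K\ge1$ with the following property. If $E$ is an execution from $\xi$ of duration $T\ge K$ and $J(E)\le c^*T+R$, then there is a number $H$, called the slope of $E$, such that
\begin{equation}
\label{E:P2}
V_{T+s}(\xi)\le J(E)+Hs+K\frac{s^2}{T}\qquad\text{for all } |s|\le T/K .
\end{equation}
Under Assumption~\ref{A:1}, $K$ depends only on $M$ and $R$.
\end{proposition}

It is essential that the same $H$ serves for both signs of $s$.

\subsection{The case of contracting systems}
Suppose that the input and the jumps of an execution from $(q,x)$ are \emph{replayed} from $(q,x')$. Since $X$ is convex, (iv) shows that the two trajectories are within $Me^{-t/M}|x-x'|$ of each other at time $t$. Hence $J_m$ changes by at most
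\begin{equation}
\label{E:replay}
M^2|x-x'|\Big(M+\sum_i e^{-t_i/M}\Big).
\end{equation}
If the number of jumps per unit interval is bounded, then $J_m$, $J$ and the final state all change by at most $C|x-x'|$, whatever the duration is.

\begin{proof}[Proof of Proposition~\ref{P:1} under Assumption~\ref{A:1}]
Let $E$ be any execution of duration $T$, and let $\xi$ be any hybrid state. Denote by $N(t)$ the number of jumps of $E$ in $[0,t]$, and let $t^\circ$ maximize $N(t)-M^2t$ on $[0,T]$. The instant $t^\circ$ is zero or a jump instant. Since $N(t^\circ)\ge M^2t^\circ$, the part of $E$ up to and including the jumps at $t^\circ$ costs at least $Mt^\circ$. By maximality, the $i$th jump of the remaining part occurs at least $i/M^2$ after $t^\circ$.

Now start from $\xi$ and flow with a constant input until $t^\circ$, which costs at most $Mt^\circ$. Make at most $M$ jumps to reach the mode of $E$, and replay the remaining part of $E$. The sum in (\ref{E:replay}) is at most $\sum_{i\ge1}e^{-i/M^3}\le M^3$. The new execution therefore has $J_m\le J_m(E)+D_0$, where $D_0$ depends only on $M$.

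Let $\underline v(T)$ and $\overline v(T)$ be the infimum and the supremum over $\xi$ of $\inf_E J_m(E)$, where $E$ starts from $\xi$ and has duration $T$. We have shown $\overline v\le\underline v+D_0$. Moreover, $\underline v$ is superadditive, $\overline v$ is subadditive, and $0\le\underline v\le\overline v\le MT$. By Fekete's lemma, $\underline v(T)/T$ and $\overline v(T)/T$ have a common limit $c^*\le M$, and $\underline v(T)\le c^*T\le\overline v(T)$. Since $h^e\le M$, the result follows with $D=D_0+M$.
\end{proof}

Let $E$ have duration $T$, and let $a\ge-1$ be a step function on $[0,T]$. Keep the initial state, the input and the jumps of $E$, and replace its flow equation by $\dot y=(1+a)f_q(y,u)$. In the new time $\int_0^t(1+a)$ this defines an execution $E^a$ of duration $T+\int_0^Ta$. An interval on which $a=-1$ is simply deleted, while its jumps are kept.

\begin{lemma}
\label{L:1}
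Under Assumption~\ref{A:1}, let $E$ have at most $m$ jumps in every closed interval of length one. There is a linear functional $\Lambda$ on the step functions such that, for $a\ge-1$ with $\|a\|_*\le1/2$,
\begin{equation}
\label{E:deform}
\big|J(E^a)-J(E)-\Lambda(a)\big|\le C\|a\|_1\|a\|_* ,
\end{equation}
and the final states of $E^a$ and $E$ are within $C\|a\|_*$. The constant $C$ depends only on $M$ and $m$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$ let $y$ be the trajectory of $E^{\lambda a}$, parametrized by the original time $t\in[0,T]$. Mode indices are omitted, and the subscript $x$ denotes differentiation. The derivatives $z=\partial_\lambda y$ and $w=\partial^2_\lambda y$ start from zero and satisfy
\begin{align*}
\dot z&=(1+\lambda a)f_xz+af, & z^+&=R_xz^-,\\
\dot w&=(1+\lambda a)\big(f_xw+f_{xx}[z,z]\big)+2af_xz, & w^+&=R_xw^-+R_{xx}[z^-,z^-].
\end{align*}
The transition matrix of the homogeneous equations from $r$ to $t$ is the derivative in (iv) for a piece of $E^{\lambda a}$. That piece has duration $\int_r^t(1+\lambda a)\ge(t-r-1)/2$, so the matrix has norm at most $Ce^{-\beta(t-r)}$ with $\beta=1/(2M)$.

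Let $\mu$ be the measure $(1+|a|)\,dt$ plus a unit mass for each jump and a unit mass at $T$. It gives mass at most $m+3$ to every interval of length one. Variation of constants yields
\[
|z(t)|\le\zeta(t):=C\int_0^te^{-\beta(t-r)}|a(r)|\,dr ,\qquad
\sup\zeta\le C\|a\|_*,\qquad \int\zeta\,d\mu\le C\|a\|_1 ,
\]
where the last inequality follows by exchanging the integrals. In the same way,
\[
\int|w|\,d\mu\le C\int\zeta^2\,d\mu+C\int|a|\zeta\,dt\le C\|a\|_1\|a\|_* .
\]
In these integrals the mass of a jump is paired with the values just before that jump. The function $j(\lambda)=J(E^{\lambda a})$ satisfies
\[
j''=\int_0^T\Big(2a\,l_xz+(1+\lambda a)\big(l_xw+l_{xx}[z,z]\big)\Big)dt+\sum\big(h_xw+h_{xx}[z,z]\big),
\]
where the sum runs over the jump costs and the terminal cost. Hence $|j''|\le C\|a\|_1\|a\|_*$. At $\lambda=0$ the variation $z$ is linear in $a$, and so is $\Lambda(a):=j'(0)$. Taylor's formula gives (\ref{E:deform}). The bound on the final state follows from $|z|\le C\|a\|_*$.
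\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:2} under Assumption~\ref{A:1}]
By (\ref{E:local}), Lemma~\ref{L:1} applies to $E$ with $m$ depending only on $M$ and $R$. For $|s|\le T/2$ take the constant function $a=s/T$, for which $\|a\|_1\|a\|_*\le s^2/T$. Then (\ref{E:P2}) holds with $H=\Lambda(1)/T$.
\end{proof}

\subsection{The case of affine hybrid systems}
Let $S_q(\tau,x,x')$ be the least cost of a flow in mode $q$ from $x$ to $x'$ in time $\tau>0$. After time is rescaled to $[0,1]$, this is the minimum of a strongly convex quadratic functional of $u\in L^2$ under $n_x$ affine constraints, which are independent by controllability. The Lagrange system of this problem is invertible and depends smoothly on $(\tau,x,x')$. Therefore $S_q$ is finite and smooth.

Fix one point in each guard. Any two hybrid states can be joined in any time $\tau>0$ by following a simple path in the mode graph, jumping at the fixed points, and dividing $\tau$ equally among optimal flows. Such an execution is called a \emph{connection}. Its cost is bounded when the two states range over a bounded set and $\tau$ ranges over a compact subset of $(0,\infty)$.

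\begin{proof}[Proof of Proposition~\ref{P:1} under Assumption~\ref{A:2}]
Fix a state $\xi^\circ$. Let $c^*$ be the infimum of $J_m/T$ over the executions of duration $T>0$ from $\xi^\circ$ to itself, which are called loops. Let $\Xi=\{(q,x):|x|\le r\}$, where $r$ is large enough for $\Xi$ to contain $\xi^\circ$ and the given bounded set and for (\ref{E:P1c}) to hold.

An execution which avoids $\Xi$ has nonnegative excess. Any other execution is cut at its first and last visits to $\Xi$. The two outer pieces have nonnegative excess by (\ref{E:P1c}). The middle piece becomes a loop when two connections of duration one are attached, so its excess is at least $-D_0$ for a constant $D_0$. This proves (\ref{E:P1a}).

Let $T\ge2$, and repeat periodically a loop of average cost at most $c^*+1/T$. Averaging over the starting time shows that some piece of duration $T$ has excess at most one. This piece visits $\Xi$, because of (\ref{E:P1c}). Cut it as before, and let $t'$ and $t''$ be the durations of the outer pieces. Their excesses are at least $t'$ and $t''$. Thus the middle piece has excess at most one, and $t'+t''\le1+D_0$. Given $\xi\in\Xi$, replace the outer pieces by a connection from $\xi$ of duration $t'+1$ and a connection to $\xi^\circ$ of duration $t''+1$. This gives $V_{T+2}(\xi)\le c^*T+C$, which proves (\ref{E:P1b}).
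\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:2} under Assumption~\ref{A:2}]
Let $m$ bound the number of jumps of $E$ per unit interval, and put $\tau_0=1/(m+1)$ and $N=\lfloor T\rfloor$. Each interval $[i-1,i]$ with $1\le i\le N$ contains a flow of duration $\tau_0$, say in mode $q_i$ from $x_i$ to $x_i'$. By (\ref{E:local}), the $L^2$ norms of $x$ and $u$ along this flow are bounded, and hence so is that of $\dot x$. Therefore $x_i$ and $x_i'$ lie in a bounded set which does not depend on $E$ or $i$.

For $|s|\le N\tau_0/2$, replace each of these flows by the optimal flow of duration $\tau_0+s/N$ with the same end points. The states at all jumps and the final state are unchanged, so the result is an execution of duration $T+s$. With $S_i=S_{q_i}(\cdot,x_i,x_i')$, its cost is at most
\[
J(E)+\sum_{i=1}^N\big(S_i(\tau_0+s/N)-S_i(\tau_0)\big)\le J(E)+\frac sN\sum_{i=1}^NS_i'(\tau_0)+C\frac{s^2}{N}.
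\]
Since $N\ge T/2$, this gives (\ref{E:P2}).
\end{proof}

\section{Performance and Stability of the Indirect MPC}
\label{S:4}
First, it is shown that every long execution of bounded excess has nearly the same slope.

\begin{lemma}
\label{L:2}
In Proposition~\ref{P:2}, if $T\ge K^2$, then $|H-c^*|\le(R+D+K)/\sqrt T$.
\end{lemma}

\begin{proof}
For $s=\pm\sqrt T$, the inequalities (\ref{E:P1a}) and (\ref{E:P2}) give
\[
c^*(T+s)-D\le V_{T+s}(\xi)\le c^*T+R+Hs+K .
\]
Hence $(c^*-H)s\le R+D+K$ for both signs.
\end{proof}

\subsection{Performance of the closed loop}

\begin{theorem}
\label{TH:1}
Let Assumption~\ref{A:1} or~\ref{A:2} hold, and let $c^*$, $D$ and $\Xi$ be as in Proposition~\ref{P:1}. There are $C$ and $T_0$ such that, for all $T_h\ge T_0$ and $0<T_c\le1$, every closed loop of the indirect MPC with $\xi_0\in\Xi$ satisfies
\begin{equation}
\label{E:main}
J^{cl}_k\le\Big(c^*+\frac{C}{\sqrt{T_h}}\Big)kT_c+2D\qquad\text{for all }k\ge0 .
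\end{equation}
In particular, $0\le c^{cl}-c^*\le C/\sqrt{T_h}$. Under Assumption~\ref{A:1}, the constants $C$, $D$ and $T_0$ depend only on $M$.
\end{theorem}

\begin{proof}
Let $K$ correspond to $R=3D+3$ in Proposition~\ref{P:2}, and put
\[
T=T_h-T_c,\qquad \epsilon_h=\frac{R+D+K}{\sqrt T}+\frac{K+1}{T}.
\]
Choose $T_0$ so that $T\ge\max\{4,K^2\}$ and $\epsilon_h\le1$. It is shown by induction that $W_{T_h}(\xi_k)\le2D+2$. For $k=0$ this follows from (\ref{E:P1b}).

If the bound holds for $k$, then $J(E_k)$ has excess at most $2D+3$, and by (\ref{E:P1a}) the excess of $J(E_k'')$ is at most $R$. Let $H_k$ be the slope of the tail $E''_k$. Taking $s=T_c$ in (\ref{E:P2}) gives
\begin{equation}
\label{E:tail}
V_{T_h}(\xi_{k+1})\le J(E_k'')+(H_k+K/T)\,T_c .
\end{equation}
We add $J_m(E_k')$ to both sides and use (\ref{E:plan}) and Lemma~\ref{L:2} to obtain
\begin{equation}
\label{E:step}
J_m(E_k')+V_{T_h}(\xi_{k+1})-V_{T_h}(\xi_k)\le\Big(H_k+\frac{K+1}{T}\Big)T_c\le(c^*+\epsilon_h)T_c .
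\end{equation}
There are two cases.
\begin{itemize}
\item The head avoids $\Xi$. Then $J_m(E_k')\ge(c^*+1)T_c$, and (\ref{E:step}) gives $V_{T_h}(\xi_{k+1})\le V_{T_h}(\xi_k)$.
\item The head visits $\Xi$. By (\ref{E:plan}), the part of $E_k$ after such a visit costs at most one more than the optimum from that state, so its excess is at most $D+1$. Then $J(E''_k)$ has excess at most $2D+1$, and (\ref{E:tail}) gives $W_{T_h}(\xi_{k+1})\le2D+2$.
\end{itemize}
This completes the induction, so (\ref{E:step}) holds for every $k$. Summing it and using $V_{T_h}(\xi_0)-V_{T_h}(\xi_k)\le2D$ proves (\ref{E:main}). The inequality $c^{cl}\ge c^*$ follows from (\ref{E:P1a}).
\end{proof}

The following refinement is needed below. By (\ref{E:plan}) we have $J(E_k'')\le V_T(\xi_{k+1})+1/T$. Hence (\ref{E:P2}) with $s=-\sigma$ gives, for $0<\sigma\le T/K$,
\begin{equation}
\label{E:slope}
H_k-c^*\le\frac{W_T(\xi_{k+1})-W_{T-\sigma}(\xi_{k+1})+1/T}{\sigma}+\frac{K\sigma}{T}.
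\end{equation}
Also, summation of the first inequality in (\ref{E:step}) gives
\begin{equation}
\label{E:avg}
c^{cl}\le\sup_kH_k+(K+1)/T .
\end{equation}

\subsection{Convergence of the relative value function}

\begin{theorem}
\label{TH:2}
Under Assumption~\ref{A:1}, $W_T$ converges uniformly on $Q\times X$ to a continuous function $\varphi$ as $T\to\infty$. For every $t\ge0$,
\begin{equation}
\label{E:fixed}
\varphi(\xi)=\inf_E\big[J_m(E)-c^*t+\varphi(\xi')\big],
\end{equation}
where $E$ ranges over the executions of duration $t$ from $\xi$, and $\xi'$ is the final state of $E$. Moreover, for each fixed system, $c^{cl}-c^*=o(T_h^{-1/2})$ uniformly over $T_c\le1$ and over the closed loops of the indirect MPC.
\end{theorem}

\begin{proof}
For $T\ge4$ we have $|W_T|\le D$. By (\ref{E:local}) and (\ref{E:replay}), applied to nearly optimal executions, the functions $W_T(q,\cdot)$ have a common Lipschitz constant. Hence $W_{T_j}$ converges uniformly to a continuous function $\varphi$ along some sequence $T_j\to\infty$.

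Proposition~\ref{P:2} and Lemma~\ref{L:2}, applied to nearly optimal executions, give $W_{T+s}\le W_T+C/\sqrt T$ for $|s|\le1$ and large $T$. Both signs of $s$ are allowed, so $\|W_{T+t}-W_T\|_\infty\to0$ for every fixed $t$.

Denote the right hand side of (\ref{E:fixed}) by $\mathcal S_t\varphi$. The operator $\mathcal S_t$ is nonexpansive in the uniform norm, and $W_{T+t}=\mathcal S_tW_T$ by dynamic programming. Passing to the limit along $T_j$ gives $\mathcal S_t\varphi=\varphi$. Therefore $\|W_{T_j+t}-\varphi\|_\infty\le\|W_{T_j}-\varphi\|_\infty$ for all $t\ge0$, which proves the convergence.

Finally, take $\sigma=\eta\sqrt T$ in (\ref{E:slope}) with a fixed $\eta>0$. The numerator tends to zero uniformly, so (\ref{E:avg}) gives $\limsup\sqrt{T_h}\,(c^{cl}-c^*)\le K\eta$. Since $\eta$ is arbitrary, the last assertion follows.
\end{proof}

\subsection{Stability of the optimal regime}
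A stability statement requires an optimal regime to be singled out. This is done by a hybrid form of the strict dissipativity used in \cite{Gru,MG}. The distance between $(q,x)$ and $(q',x')$ is taken to be $|x-x'|$ if $q=q'$, and $|x-x'|+1$ otherwise. For a function $\psi$ on $Q\times X$ and an execution $E$ of duration $t$ from $\xi$ to $\xi'$, let
\[
\hat J(E)=J_m(E)-c^*t+\psi(\xi')-\psi(\xi).
\]

\begin{definition}
\label{D:diss}
Let $\Pi$ be the set of limit points, as $t\to\infty$, of an execution $E^*$ of infinite duration with finitely many jumps in every bounded interval. Let $d(\xi)$ be the distance from $\xi$ to $\Pi$. The system is strictly dissipative with respect to $\Pi$ if there are a continuous storage function $\psi$ and a nondecreasing function $\alpha\ge0$, positive on $(0,\infty)$, such that $\hat J$ vanishes on all pieces of $E^*$ and every execution satisfies
\[
\hat J(E)\ge\int\alpha\big(d(\xi(t))\big)\,dt+\sum_i\alpha\big(d(\xi_i^-)\big).
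\]
\end{definition}

The set $\Pi$ may be an equilibrium, a cycle or an aperiodic regime. Neither $\Pi$ nor $\psi$ is used by the controller.

\begin{theorem}
\label{TH:3}
Let Assumption~\ref{A:1} hold, and let the system be strictly dissipative with respect to $\Pi$. For every $\epsilon>0$ there are $\eta,t_0,T_0>0$ such that the following holds for every closed loop of the indirect MPC with $T_h\ge T_0$ and $T_c\le1$. The state is within $\epsilon$ of $\Pi$ at all times $t\ge t_0$, and if $d(\xi_0)\le\eta$, then it is so at all times $t\ge0$.
\end{theorem}

\begin{proof}
Put $\Psi=\varphi-\psi$. By (\ref{E:fixed}), for every duration,
\begin{equation}
\label{E:Psi}
\Psi(\xi)=\inf_E\big[\hat J(E)+\Psi(\xi')\big].
\end{equation}
Thus $\Psi$ is nondecreasing along $E^*$, and hence constant on $\Pi$. After adding a constant to $\psi$ we have $\Psi=0$ on $\Pi$, so $\omega(r)=\max\{|\Psi(\xi)|:d(\xi)\le r\}$ tends to zero with $r$.

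We show that $\Psi>0$ outside $\Pi$. Nearly optimal executions in (\ref{E:Psi}) have bounded $\hat J$. Given $r>0$, they therefore pass through a state $\xi''$ with $d(\xi'')\le r$ if the duration is large. Applying (\ref{E:Psi}) at $\xi''$ gives $\hat J(E)+\Psi(\xi')\ge\Psi(\xi'')\ge-\omega(r)$. Hence $\Psi\ge0$. Now let $d(\xi)=r>0$ and $\tau=\min\{1,r/(2M)\}$. An execution of duration one from $\xi$ either flows for the time $\tau$ with $d\ge r/2$, or jumps from a state with $d\ge r/2$. Thus $\Psi(\xi)\ge\tau\alpha(r/2)>0$.

Next let $F$ be any piece of the closed loop, of duration $t$, from $\xi$ to $\xi'$. It lies within a piece $F_1FF_2$ which leads from a sampled state $\xi_j$ to a sampled state $\xi_k$ and has duration at most $t+2$. Summation of (\ref{E:step}) gives
\[
\hat J(F_1FF_2)+\Psi(\xi_k)\le\Psi(\xi_j)+\nu(t),\qquad \nu(t)=2\|W_{T_h}-\varphi\|_\infty+(t+2)\epsilon_h .
\]
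By (\ref{E:Psi}) we have $\Psi(\xi_j)\le\hat J(F_1)+\Psi(\xi)$ and $\Psi(\xi')\le\hat J(F_2)+\Psi(\xi_k)$. Therefore
\begin{equation}
\label{E:lyap}
\hat J(F)+\Psi(\xi')\le\Psi(\xi)+\nu(t).
\end{equation}

By compactness there is $\kappa\in(0,1]$ such that $\Psi\le\kappa$ implies $d\le\epsilon$. Choose $\eta>0$ with $\omega(\eta)\le\kappa/2$, then $t_0$ with $\alpha(\eta)t_0>\max\Psi+1$, and then $T_0$ so that $\nu(t_0)\le\kappa/2$ for $T_h\ge T_0$. Let $\xi'$ be a state of the closed loop at a time at least $t_0$. By (\ref{E:lyap}), the piece of duration $t_0$ which ends at $\xi'$ has $\hat J\le\max\Psi+1$, so it contains a state with $d\le\eta$. Applying (\ref{E:lyap}) from that state gives $\Psi(\xi')\le\kappa$. If $d(\xi_0)\le\eta$, the earlier times are covered by applying (\ref{E:lyap}) from $\xi_0$.
\end{proof}

\subsection{Periodic regimes}

\begin{theorem}
\label{TH:4}
In the setting of Theorem~\ref{TH:3}, suppose that $E^*$ has a period $p>0$, that $\psi$ is Lipschitz, and that $\alpha(r)=\alpha_0r^2$ with $\alpha_0>0$. Then $c^{cl}-c^*\le C/T_h$ for all large $T_h$ and all $T_c\le1$, where $C$ depends on the system.
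\end{theorem}

\begin{proof}
By (\ref{E:slope}) with $\sigma=p$ and by (\ref{E:avg}), it suffices to prove $W_{T+p}\le W_T+C/T$ for large $T$. Let $E$ start from $\xi$, have duration $T$, and satisfy $J(E)\le V_T(\xi)+1/T$. Let $\rho(t)$ be its distance from $\Pi$ at time $t$, and put
\[
I(t)=\int_{T/2-t}^{T/2+t}\rho^2,\qquad \rho_\pm=\rho(T/2\pm t).
\]
We claim that, for almost every $t\in[T/4,T/2]$,
\begin{equation}
\label{E:ode}
I(t)\le C(\rho_-+\rho_++1/T).
\end{equation}
Let $E_2$ be the piece of $E$ on $[T/2-t,T/2+t]$. Then $\alpha_0I(t)\le\hat J(E_2)$, which is bounded by (\ref{E:local}). So we may assume $\rho_\pm<1$. The nearest points $\pi_\pm\in\Pi$ to the ends of $E_2$ then have the same modes as these ends.

Take a piece $F$ of $E^*$ from $\pi_-$ to $\pi_+$ whose duration is within $p$ of $2t$, and a constant $a=O(1/T)$ such that $F^a$ has duration $2t$. By Lemma~\ref{L:1}, the final states of $F^{a}$ and $F^{-a}$ are within $C/T$ of $\pi_+$, and the linear terms cancel in the sum of their costs. Since $\psi$ and $h^e$ are Lipschitz,
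\[
\hat J(F^a)+\hat J(F^{-a})\le2\hat J(F)+C/T=C/T .
\]
Both terms are nonnegative, so $\hat J(F^a)\le C/T$. Now replay $F^a$ in place of $E_2$, and then replay the rest of $E$. The near optimality of $E$ and (\ref{E:replay}) give $J_m(E_2)\le J_m(F^a)+C(\rho_-+\rho_++1/T)$. The same inequality holds for $\hat J$, because $\psi$ is Lipschitz. This proves (\ref{E:ode}).

Since $I'=\rho_-^2+\rho_+^2$, we obtain $I\le C_1(\sqrt{I'}+1/T)$ for a constant $C_1$. If $I(T/4)\ge2C_1/T$, then $I'\ge I^2/(4C_1^2)$ on $[T/4,T/2]$, and integration of $(-1/I)'$ gives $I(T/4)\le16C_1^2/T$. In either case $I(T/4)\le C/T$, so $\rho\le C/T$ at some point of $E$. At that point, replay the period of $E^*$ which starts from the nearest point of $\Pi$, and then replay the rest of $E$. One period of $E^*$ costs $c^*p$, so (\ref{E:replay}) gives $V_{T+p}(\xi)\le V_T(\xi)+c^*p+C/T$.
\end{proof}

\section{Extending the Results to the Direct Approach}
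\label{S:5}
Under Assumption~\ref{A:1}, the construction in the proof of Proposition~\ref{P:1} takes grid executions to grid executions, because $t^\circ$ is zero or a jump instant. Hence (\ref{E:P1}) and (\ref{E:local}) hold for grid executions with the same $D$, and with $c^*$ replaced by the least average cost $c^d\in[c^*,M]$ on the grid. A grid execution cannot be stretched uniformly, but its cells can be deleted or repeated.

\begin{theorem}
\label{TH:5}
Under Assumption~\ref{A:1} there is $C$, depending only on $M$, such that every closed loop of the direct MPC with $T_c\le1/4$ and $T_h\ge17$ satisfies
\[
0\le c^{cl}-c^d\le C\big(T_c+T_h^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
The tail $E$ of a plan has duration $T=T_h-T_c\ge16$ and satisfies $J(E)\le c^dT+2D+1$. Thus Lemma~\ref{L:1} applies to it with a constant depending only on $M$. Let $\chi_j$ be the indicator function of the $j$th cell, and put $H=\min_j\Lambda(\chi_j)/T_c$.

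Let $n=\lceil\sqrt T\rceil$, and delete every $n$th cell by taking $a=-\chi_n-\chi_{2n}-\cdots$. The deleted time $\sigma=\|a\|_1$ satisfies $\sigma\ge T/n-T_c\ge\sqrt T/2$, and $\|a\|_*\le T^{-1/2}+T_c\le1/2$. Since $E^a$ is a grid execution,
\[
c^d(T-\sigma)-D\le J(E^a)\le c^dT+2D+1-H\sigma+C\sigma\big(T_c+T^{-1/2}\big).
\]
Hence $H\le c^d+C(T_c+T^{-1/2})$. Now repeat a cell which attains the minimum, by taking $a=\chi_j$. This gives a grid execution of duration $T_h$ and cost at most $J(E)+HT_c+CT_c^2$. So the left hand side of (\ref{E:step}), formed with the grid value function, is at most $\big(c^d+C(T_c+T_h^{-1/2})\big)T_c$. Summation completes the proof.
\end{proof}

\section{Case Study}
\label{S:6}
This section presents a family of scalar affine systems with quadratic running costs and zero terminal cost, for which the loss can be calculated exactly. The use of an idle mode as a trap is taken from the discrete time example in \cite{MG}.

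The modes are $0,1,\dots,P$, the state set is $X=[0,1]$, and there is no continuous input. Every jump resets $x$ to zero. For a parameter $\varepsilon\in(0,1]$, let
\begin{align*}
\dot x&=1-x, & l_q&=x^2 &&\text{in the working modes } q\ge1,\\
\dot x&=-x, & l_0&=x^2+c+\varepsilon &&\text{in the idle mode } q=0,
\end{align*}
where $c=(1-e^{-1})^2$. Define
\[
h=c-\int_0^1(1-e^{-t})^2dt\approx0.231,\qquad g(\tau)=h-c\tau+\int_0^\tau(1-e^{-t})^2dt ,
\]
and put $\pi(P)=0$ and $\pi(q)=h/2$ for $q\ne P$. The \emph{regular} transitions are those of the cycle $1\to2\to\dots\to P\to1$, together with one entry $0\to q_0$ into a working mode. A regular transition from $q$ to $q'$ costs $h+\pi(q')-\pi(q)$. For every pair $(q,q')$ there is also an \emph{irregular} transition, which costs $3h+\pi(q')-\pi(q)$. All guards are equal to $X$. For all $P$, $q_0$ and $\varepsilon$ the system is $10$-contracting.

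The function $g$ is strictly convex, with $g(1)=g'(1)=0$ and $g''(1)>0$, and $g(\tau)/\tau\to1-c>0$ as $\tau\to\infty$. Hence there is an absolute constant $\gamma\in(0,h]$ such that
\begin{equation}
\label{E:g}
g(\tau)\ge\gamma\frac{(\tau-1)^2}{\tau+1}\qquad\text{for all }\tau\ge0 .
\end{equation}
Consider an execution of duration $T$ from $(0,0)$. Let it spend the total time $w$ in the idle mode, make $k$ visits to working modes with durations $\tau_1,\dots,\tau_k$, and end in mode $q'$. Adding up its costs gives
\begin{equation}
\label{E:ex}
\Gamma:=J-cT+h/2=\varepsilon w+\sum_{i=1}^kg(\tau_i)+\pi(q')+\iota ,
\end{equation}
where $\iota=0$ if all transitions are regular, and $\iota\ge2h$ otherwise. Thus $c^*=c$, and the cycle with all $\tau_i=1$ is optimal. If $1/T_c$ is an integer, this cycle lies on the grid and $c^d=c^*$.

Exactly optimal plans exist, since the cost bounds the number of jumps and is continuous in the jump instants. Below, the controllers use exactly optimal plans and start from $(0,0)$. Note that a plan with $\Gamma<h/2$ uses only regular transitions, ends in mode $P$, and makes its first jump at time $w$. If every optimal plan is of this kind with $w\ge T_c$, then the closed loop stays at $(0,0)$ forever, and $c^{cl}=c^*+\varepsilon$.

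\subsection{Sharpness of the square root law}

\begin{theorem}
\label{TH:6}
For every $T_h\ge64$ there is a system of the above family, with $P=\lceil\sqrt{T_h}\rceil$, for which the indirect MPC has
\[
c^{cl}-c^*\ge\frac{\gamma}{96\sqrt{T_h}}
\]
for every $T_c\le1$. The same holds for the direct MPC if $1/T_c$ is an integer.
\end{theorem}

\begin{proof}
Choose an integer $k_0$ such that $s=T_h-k_0$ lies in $[P/4,P/4+1)$. Then $k_0\ge1$ and $2\le s\le\sqrt{T_h}$. Choose $q_0$ so that the $k_0$th working mode along the regular transitions is $P$, and put $\varepsilon=\gamma s/(24T_h)\ge\gamma/(96\sqrt{T_h})$.

The plan which waits for the time $s$ and then makes $k_0$ visits of duration one has $\Gamma=\varepsilon s\le h/24$. It is a grid execution in the direct case. Every optimal plan therefore has $\Gamma<h/2$, and so $k\equiv k_0$ modulo $P$. Suppose that such a plan has $w\le1$. Then
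\[
\Delta:=|T_h-w-k|\ge\min\{s-1,P-s\}\ge s/2 .
\]
Since $\sum\tau_i=T_h-w$, the bound (\ref{E:g}) and the Cauchy--Schwarz inequality give
\[
\Gamma\ge\frac{\gamma\Delta^2}{T_h-w+k}\ge\frac{\gamma\Delta^2}{2T_h+\Delta}\ge\frac{\gamma s^2}{12T_h}=2\varepsilon s ,
\]
which contradicts optimality. Hence $w>1\ge T_c$.
\end{proof}

By Theorems~\ref{TH:1} and~\ref{TH:6}, for every $M\ge10$ the worst loss over the $M$-contracting systems has the exact order $T_h^{-1/2}$. A horizon of order $\epsilon^{-2}$ is thus necessary and sufficient to guarantee a loss of at most $\epsilon$ in this class.

\subsection{Comparison with the direct approach}

\begin{theorem}
\label{TH:7}
Let $1/T_c\ge2$ be an integer, and take $P=q_0=1$ and $\varepsilon=\gamma T_c/6$. For every multiple $T_h\ge1$ of $T_c$ whose fractional part lies in $(0,1/2]$, the direct MPC has $c^{cl}-c^d=\gamma T_c/6$. For the same system and the same $T_c$, the loss of the indirect MPC tends to zero as $T_h\to\infty$.
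\end{theorem}

\begin{proof}
Let $s$ be the fractional part of $T_h$. Waiting for the time $s$ and then following the optimal cycle gives $\Gamma=\varepsilon s<h/2$. On the grid, either $\tau_i=1$ or $|\tau_i-1|\ge T_c$, so (\ref{E:g}) gives $g(\tau_i)\ge2\varepsilon|\tau_i-1|$. A plan with $w=0$ then has $\Gamma\ge2\varepsilon|T_h-k|\ge2\varepsilon s$. Hence every optimal plan has $w\ge T_c$. The last assertion follows from Theorem~\ref{TH:1}.
\end{proof}

This loss is not caused by an inability to represent the optimal cycle, which lies exactly on the grid. It arises because a correction of the phase cannot be divided into parts smaller than $T_c$.

\begin{remark}
The system of Theorem~\ref{TH:7} is strictly dissipative with respect to its cycle $\Pi=\{1\}\times[0,\sqrt c]$. Take $\psi(0,\cdot)=0$ and $\psi(1,0)=0$, and let $\partial_x\psi(1,x)$ be $(c-x^2)/(1-x)$ for $x\le\sqrt c$ and $(c-x^2)/2$ for $x\ge\sqrt c$. Then $\psi(1,\cdot)$ has the strict maximum $h$ at $\sqrt c$. The rate of $\hat J$ along flows and its increments at jumps are continuous, nonnegative, and positive outside $\Pi$, and they vanish along the optimal cycle. So for long horizons the indirect MPC practically stabilizes the cycle by Theorem~\ref{TH:3}, whereas the direct MPC never leaves the idle mode for the horizons of Theorem~\ref{TH:7}.
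\end{remark}

\subsection{Necessity of an assumption on the guards}
Take $P=q_0=1$ and $\varepsilon=\gamma/20$, and restrict the regular transition $1\to1$ to the guard $x=1-e^{-1}$. The optimal cycle is still admissible, and along regular transitions all $\tau_i$ except the last are equal to one. Let $T_h-1/2$ be a positive integer and $T_c\le1/4$. Waiting for the time $1/2$ gives $\Gamma=\gamma/40$. A plan with $\Gamma<h/2$ and $w\le1/4$ has $|\tau_k-1|\ge1/4$, so that $\Gamma\ge\gamma/36$ by (\ref{E:g}). Hence the indirect MPC has the loss $\gamma/20$ for all these horizons.

This system satisfies Assumption~\ref{A:1} except for the guard. If it is considered on $X=\mathbb{R}$ with a penalized input and $B_q=0$, it satisfies Assumption~\ref{A:2} except that its modes are only stabilizable. Therefore, in Theorem~\ref{TH:1}, guards cannot be admitted in the first class, and controllability cannot be weakened to stabilizability in the second.

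\section{Conclusion}
For contracting systems with controlled jumps and for controllable affine hybrid systems, the indirect MPC was shown to approach the optimal average cost at the rate $T_h^{-1/2}$, without terminal conditions and without assumptions on the optimal regime. For contracting systems this is the best rate which is uniform in the number of modes, and strict dissipativity also yields practical stability. In the same class the direct approach has an additional loss of order $T_c$ in the worst case, which can persist for arbitrarily long horizons. The use of continuous jump instants thus has a provable benefit in the closed loop. The exact rate for a fixed dimension and number of modes was not determined. Forced jumps and path constraints on the state are not covered, and the last example indicates that they will require further conditions on the timing of the jumps.

\end{document}
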